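# Cooperation among Risk-Averse Players and the Variation of Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract**

On scenario trees, dynamic linear programming games have stable cost allocations when the players are risk-neutral, but an arbitrarily small amount of risk aversion can empty the strong sequential core. We determine when risk aversion is an obstacle, allowing information to arrive through an arbitrary filtration on a finite horizon. We consider bounded games with finitely many decision dates and relatively complete recourse. The players' coherent risk measures are given by rectangular sets of equivalent probability measures that have regular densities and a common element. We prove that every game has allocations with arbitrarily small expected gain from defection if and only if the risk measures are *rough*: if one measure is chosen from each player's set and all likelihood ratios between them have finite variation, then the measures coincide. With three or more players, the same condition is necessary even if only credible defections count. When all martingales are continuous and the players share a risk measure, the strong sequential core itself is always non-empty. On a scenario tree, roughness is the same as risk neutrality. When the players share an interval of possible drifts for a one-dimensional Lévy process with bounded jumps, it holds exactly when that process has infinite variation.

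**Keywords:** cooperative game, sequential core, risk measure, likelihood ratio

## 1 Introduction

Firms that pool inventory or capacity also pool risk. A risk-sharing agreement asks the firms that turn out to be fortunate to compensate the others, and a fortunate firm may prefer to leave instead. The *strong sequential core* (Kranich et al. 2005) consists of the cost allocations that no coalition ever wants to leave.

For risk-neutral players whose operations form a multistage linear program, such allocations always exist. This is the dynamic form of Owen's (1975) theorem, due to Xu and Veinott (2013). Toriello and Uhan (2017) showed that it fails for risk-averse players: two newsvendors with complementary demands may be unable to cooperate, however slight their aversion to risk. They asked which settings are more favorable to cooperation, and whether weaker solution concepts, such as the weak sequential core or a dynamic least core, would help.

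We answer these questions in terms of how information arrives. A coherent risk measure evaluates a cost by its largest expectation over a set of probability measures, which we call *models*. As observations accumulate, the likelihood ratio between two models traces out a path. On a scenario tree this path has finite variation, whereas under Brownian information it is either constant or of infinite variation. We show that this distinction decides whether Owen's theorem survives risk aversion, up to an arbitrarily small error.

The reason can be seen through duality. The multipliers on the constraints that prevent defection accumulate monotonically over time. They can therefore sustain a disagreement between the players' worst-case models only if the disagreement has finite variation. If the risk measures admit no such disagreement, the constraints cost nothing.

### 1.1 Previous Related Work

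The closest work is that of Toriello and Uhan (2017), whose model we extend from scenario trees to general filtrations. Predtetchinski et al. (2002) studied the strong sequential core of two-period economies and found that it is typically empty. The weak sequential core, which admits only credible defections, was developed by Kranich et al. (2005) and Habis and Herings (2010). It can be empty in exchange economies (Predtetchinski et al. 2006), and it is non-empty in two-period games whose ex post games are convex (Habis and Herings 2011). Grabisch and Lorenzini (2026) survey the area. Recently, Tam et al. (2026) characterized Pareto optima under dynamic risk measures in discrete time, and Armstrong (2026) studied self-enforcing insurance as the population grows. We are not aware of an earlier characterization of the information structures and risk measures under which stability can be guaranteed.

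Several of our ideas have antecedents. Gale (1978) showed that money can substitute for trust. Cochrane (1995) made insurance contracts time-consistent by settling changes in their value every period, and Duffie and Huang (1985) showed how continuous trading substitutes for missing markets. Theorem 9 rests on a similar marking-to-market idea. Cumulative multipliers are a standard tool for contracts with limited commitment (Marcet and Marimon 2019). In repeated games with hidden actions, Sannikov and Skrzypacz (2010) found that Brownian and Poisson signals support different incentives. Our dividing line is different, since some pure jump processes fall on the favorable side of it.

### 1.2 Our Contributions

All results are subject to conditions (Q1)–(Q3) of Section 2 and to the boundedness and recourse requirements of Section 3.

1. We prove that the expected gain from defection can be made arbitrarily small in every game if and only if the risk measures are rough. In that case the players can operate optimally and make payments on finitely many predetermined dates.

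2. With at least three players, we prove that restricting coalitions to credible defections does not change this characterization. In particular, on scenario trees the weak sequential core is guaranteed to be non-empty only for risk-neutral players.

3. We give conditions under which every bounded core allocation of the game with binding contracts can be matched, at the same risk to each player, by an allocation in the strong sequential core. They hold whenever all martingales are continuous.

4. For three or more players who share an interval of possible drifts for a one-dimensional Lévy process with bounded jumps, we obtain a trichotomy. Depending on the process, exact stability can be guaranteed, or only approximate stability, or neither.

Section 2 describes the risk measures, and Section 3 defines the games and states the main theorem. Section 4 constructs stable allocations, and Section 5 constructs games that have none. Section 6 gives applications, and Section 7 concludes.

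## 2 Preliminaries

### 2.1 Information and Risk Measures

Let $(\Omega,\mathcal F_T,(\mathcal F_t)_{0\le t\le T},P)$ be a filtered probability space that satisfies the usual conditions, with $\mathcal F_0$ trivial. The players are $N=\{1,\dots,n\}$, where $n\ge2$. We write $H\cdot L$ for a stochastic integral and $\mathcal E$ for the stochastic exponential. For standard facts about semimartingales we refer to Dellacherie and Meyer (1982) and Jacod and Shiryaev (2003).

A *model* is a probability measure $Q$ equivalent to $P$. Its density process is $Z^Q=\mathcal E(L^Q)$, where $L^Q$ is a local martingale that starts at zero. Each player $i$ has a set of models $\mathcal Q_i$ with the following properties.

(Q1) Common model: $P\in\mathcal Q_i$.

(Q2) Regularity: The set $\{Z_T^Q:Q\in\mathcal Q_i\}$ is closed in $L^2(P)$ and bounded there by a constant $\bar z$. Each process $Z^Q$ is locally bounded.

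(Q3) Rectangularity: If $Q,Q'\in\mathcal Q_i$ and $H$ is predictable with values in $[0,1]$, then $\mathcal E(H\cdot L^Q+(1-H)\cdot L^{Q'})$ is the density process of a model in $\mathcal Q_i$.

At a stopping time $\tau$, player $i$ assigns to a cost $X\in L^2(P)$ the risk

$$\phi_i^\tau(X):=\operatorname*{ess\,sup}_{Q\in\mathcal Q_i}\mathbb E_Q[X\mid\mathcal F_\tau].$$

We write $\phi_i:=\phi_i^0$ and $\mathcal Q_N:=\bigcap_i\mathcal Q_i$. These are the continuous-time counterparts (Chen and Epstein 2002, Delbaen 2006) of composite coherent risk measures (Ruszczyński and Shapiro 2006).

A scenario tree is the special case in which $\Omega$ is finite and the filtration changes at finitely many dates. There, (Q1)–(Q3) hold whenever the players' closed convex sets of one-step distributions contain only strictly positive vectors and intersect at every node. If they do not intersect, the strong sequential core is empty (Toriello and Uhan 2017, Corollary 7).

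Taking $H=aZ_-^Q/(aZ_-^Q+(1-a)Z_-^{Q'})$ in (Q3) shows that $\mathcal Q_i$ is convex, so its densities form a weakly compact subset of $L^2(P)$. Taking $H$ to be an indicator shows that $\mathcal Q_i$ is closed under switching between models at $\tau$ on an event in $\mathcal F_\tau$. The essential supremum above is therefore the limit of an increasing sequence, and for every $\pi\in\mathcal Q_i$,

$$\mathbb E_\pi[X\mid\mathcal F_\tau]\le\phi_i^\tau(X),\qquad \mathbb E_\pi[\phi_i^\tau(X)]\le\phi_i(X).\tag{1}$$

In particular, if $\mathbb E_\pi[X]=\phi_i(X)$, then $\phi_i^\tau(X)=\mathbb E_\pi[X\mid\mathcal F_\tau]$ for all $\tau$. By (1) and the Cauchy–Schwarz inequality, every event $G$ satisfies

$$P(G)\le\mathbb E[\phi_i^\tau(1_G)]\le\bar z\,P(G)^{1/2}.\tag{2}$$

The map $\phi_i^\tau$ is monotone and subadditive. It commutes with adding an $\mathcal F_\tau$-measurable cost and with multiplying by the indicator of an event in $\mathcal F_\tau$.

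### 2.2 Roughness

We say that a process has *finite variation* if almost all of its paths do.

**Lemma 1.** *Let $L$ and $L'$ be semimartingales that start at zero and have jumps greater than $-1$. Then $\mathcal E(L)/\mathcal E(L')$ has finite variation if and only if $L-L'$ does.*

*Proof.* The process

$$\log\mathcal E(L)-L=-\tfrac12\langle L^c\rangle+\sum\big(\log(1+\Delta L)-\Delta L\big)$$

has finite variation, and likewise for $L'$. Each path of the ratio is bounded away from zero and infinity, so it has finite variation exactly when its logarithm does. □

**Definition 2.** The players' risk measures are *rough* if the following holds: whenever $Q_i\in\mathcal Q_i$ for $i\in N$ and all the ratios $Z^{Q_i}/Z^{Q_j}$ have finite variation, we have $Q_1=\dots=Q_n$.

For a common set of models, roughness says that the likelihood ratio of any two distinct models has infinite variation with positive probability.

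**Notation.** We write $\mathbb E$ for expectation under $P$, and $\mathbb E[X;G]$ for $\mathbb E[X1_G]$. Stopping times take values in $[0,T]$ unless stated otherwise. By the *minimax theorem* we mean the following case of Fan (1953): if a function on a product of two convex sets is affine in each argument, and continuous in an argument that ranges over a compact set, then the maximum over that argument commutes with the infimum over the other.

## 3 Dynamic Linear Programming Games

Decisions are made at dates $0\le t_1<\dots<t_m=T$. At date $t_k$, player $i$ has $\mathcal F_{t_k}$-measurable actions $x_i^k\ge0$ and ending states $s_i^k\ge0$. The initial states $s_i^0$ are given. A coalition $U$ that operates at this date must satisfy

$$\sum_{i\in U}\big(A_i^kx_i^k+B_i^ks_i^{k-1}-C_i^ks_i^k\big)=\sum_{i\in U}d_i^k,\tag{3}$$

and incurs the cost $\kappa^k:=\sum_{i\in U}(c_i^kx_i^k+h_i^ks_i^k)$. All data with index $k$ are bounded and $\mathcal F_{t_k}$-measurable. A *solution* satisfies (3) for $U=N$ at every date, and its total cost is $\kappa:=\sum_k\kappa^k$.

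A coalition that defects keeps its members' states. Thus a *continuation* for $U$ at time $\tau$ consists of actions and states for the members of $U$ that agree with the given solution on $\{t_k<\tau\}$ and satisfy (3) on $\{t_k\ge\tau\}$.

We make three requirements of a *game*:

- A solution exists.
- From every solution, each single player has a continuation at every decision date. Consequently, so does each coalition.
- All solutions and continuations are bounded by a common constant.

### 3.1 The Strong and Weak Sequential Cores

A *dynamic allocation* for a solution specifies each player's cumulative payments $\chi_i(t)$. These are adapted càdlàg processes with $\chi_i(0-)=0$ and $\sup_t|\chi_i(t)|\in L^2(P)$ that satisfy

$$\sum_{i\in N}\chi_i(t)=\sum_{k:\,t_k\le t}\kappa^k\quad\text{for all }t.$$

So costs are paid as they arise, and there is no subsidy or escrow account. A player who defects at $\tau$ knows $\mathcal F_\tau$ and avoids any payment due at $\tau$. His *remaining risk* if he stays is

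$$r_i(\tau):=\phi_i^\tau\big(\chi_i(T)-\chi_i(\tau-)\big).$$

A *deviation* by $U\ne\varnothing$ at $\tau$ is a continuation together with payment processes $(\xi_i)_{i\in U}$ of the same kind, which vanish before $\tau$ and pay the coalition's costs from $\tau$ on. Its *gain* is the amount by which all members improve,

$$g:=\Big(\min_{i\in U}\big[r_i(\tau)-\phi_i^\tau(\xi_i(T))\big]\Big)^+.$$

Deviations from a deviation are defined in the same way. In the spirit of Ray (1989), we call a deviation by $U$ at $\tau$ *credible* if every deviation from it, by a proper subset of $U$ at a time $\tau'\ge\tau$, has zero gain almost surely.

**Definition 3.** Let $\varepsilon\ge0$. A solution together with a dynamic allocation is in the *strong sequential $\varepsilon$-core* if $\mathbb E[g]\le\varepsilon$ for every deviation. It is in the *weak sequential $\varepsilon$-core* if this holds for every credible deviation. We omit $\varepsilon$ when it is zero.

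On a scenario tree, with payments and defections at the nodes, the strong sequential core is that of Toriello and Uhan (2017). Definitions of credibility vary in the literature. For a common risk measure, our results do not depend on the choice; see the remark after Lemma 11.

**Theorem 4.** *Fix the filtered probability space and risk measures that satisfy (Q1)–(Q3). The following are equivalent.*

(a) *The risk measures are rough.*

(b) *For every game and every $\varepsilon>0$, the strong sequential $\varepsilon$-core is non-empty.*

*If $n\ge3$, they are also equivalent to the following.*

(c) *For every game and every $\varepsilon>0$, the weak sequential $\varepsilon$-core is non-empty.*

*Under (a), the solution in (b) can be chosen to minimize the total risk attainable with binding contracts, and the allocation can be chosen to consist of bounded payments at finitely many deterministic dates.*

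Clearly (b) implies (c). We prove in Section 4.2 that (a) implies (b), and in Section 5 that (a) is necessary.

## 4 Side Payments and the Strong Sequential Core

We first construct an allocation that would be stable if all players were risk-neutral under a suitable model. We then add side payments that share the risk.

### 4.1 A Risk-Neutral Benchmark

The identity in the next lemma is the usual formula for an inf-convolution (Barrieu and El Karoui 2005).

**Lemma 5.** *For bounded $X$, the infimum of $\sum_i\phi_i(Y_i)$ over bounded $Y_i$ with sum $X$ equals $\max_{Q\in\mathcal Q_N}\mathbb E_Q[X]$. Moreover, there are a model $\pi\in\mathcal Q_N$ and a solution with cost $\hat\kappa$ such that*

$$\mathbb E_Q[\hat\kappa]\le\mathbb E_\pi[\hat\kappa]\le\mathbb E_\pi[\kappa]\tag{4}$$

*for every $Q\in\mathcal Q_N$ and the cost $\kappa$ of every solution.*

*Proof.* Apply the minimax theorem to $\sum_i\mathbb E_{Q_i}[Y_i]$. The infimum over $(Y_i)$ is $-\infty$ unless the $Q_i$ coincide, which proves the first claim. The solutions form a convex, weakly compact set in $L^2$, and $\mathbb E[Z_T^Q\kappa]$ is bilinear and separately weakly continuous. It therefore has a saddle point. □

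The next lemma is a version of the theorem of Xu and Veinott (2013). We use balancedness, so that we do not need dual solutions of an infinite-dimensional program.

**Lemma 6.** *Let $\pi\in\mathcal Q_N$, and fix a solution with costs $\hat\kappa^k$ that minimizes expected cost under $\pi$. There are bounded $\mathcal F_{t_k}$-measurable charges $o_i^k$ with $\sum_io_i^k=\hat\kappa^k$ such that every deviation satisfies*

$$\sum_{i\in U}\phi_i^\tau(\xi_i(T))\ \ge\ \sum_{i\in U}\mathbb E_\pi\Big[\sum_{k:\,t_k\ge\tau}o_i^k\ \Big|\ \mathcal F_\tau\Big].\tag{5}$$

*Proof.* Let $f^k(U)$ be the essential infimum of $\mathbb E_\pi[\sum_{l\ge k}\kappa^l\mid\mathcal F_{t_k}]$ over the continuations for $U$ at $t_k$. The given solution attains $f^k(N)$. Otherwise, switching to a better continuation on an event in $\mathcal F_{t_k}$ would lower its expected cost.

Let $\delta_U\ge0$ satisfy $\sum_{U\ni i}\delta_U=1$ for all $i$, and take a continuation $(x^U,s^U)$ for each $U$. Then

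$$(x_i,s_i):=\sum_{U\ni i}\delta_U(x_i^U,s_i^U)$$

is a continuation for $N$, whose cost is the $\delta$-weighted sum of their costs. Hence $f^k(N)\le\sum_U\delta_Uf^k(U)$ almost surely. The polytope of such weights has finitely many vertices, so almost surely all of these inequalities hold at once.

By the theorem of Bondareva (1963) and Shapley (1967), there is then a vector $y^k$ with $\sum_{i\in U}y_i^k\le f^k(U)$ for all $U$, with equality for $U=N$. Choose the one of least Euclidean norm, which is $\mathcal F_{t_k}$-measurable. It is bounded, because its coordinates are bounded above and their sum is bounded.

Set $y^{m+1}:=0$ and $o_i^k:=y_i^k-\mathbb E_\pi[y_i^{k+1}\mid\mathcal F_{t_k}]$. Then

$$\sum_io_i^k=\hat\kappa^k,\qquad \mathbb E_\pi\Big[\sum_{l\ge k}o_i^l\ \Big|\ \mathcal F_{t_k}\Big]=y_i^k.$$

Now consider a deviation. On the event that $t_k$ is the first date at or after $\tau$, its continuation coincides with a continuation at $t_k$. On this event,

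$$\mathbb E_\pi\Big[\sum_{i\in U}\xi_i(T)\ \Big|\ \mathcal F_{t_k}\Big]\ge f^k(U)\ge\sum_{i\in U}y_i^k.$$

Conditioning on $\mathcal F_\tau$ and applying (1) gives (5). □

Let $O_i:=\sum_ko_i^k$ and $\mu_i(t):=\mathbb E_\pi[O_i\mid\mathcal F_t]$. We consider allocations of the form

$$\chi_i(t)=\sum_{k:\,t_k\le t}o_i^k+M_i(t),\qquad\sum_{i\in N}M_i=0.\tag{6}$$

Player $i$'s remaining risk exceeds his term on the right side of (5) by

$$e_i(\tau):=\phi_i^\tau\big(O_i+M_i(T)\big)-M_i(\tau-)-\mu_i(\tau).$$

So the gain of any deviation at $\tau$, by any coalition, satisfies

$$g\le\sum_{i\in N}e_i(\tau)^+.\tag{7}$$

### 4.2 Approximate Stability under Roughness

In this subsection, $\pi$ and the solution are those of (4). We seek side payments that share risk almost optimally and are almost fair under $\pi$ whenever they are stopped. The time $\sigma$ in the next lemma will let us convert estimates under $\pi$ into estimates under $P$.

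**Lemma 7.** *Suppose the risk measures are rough. Let $\sigma$ be a stopping time and let $\delta>0$. There are bounded progressively measurable processes $a_i$, which sum to zero and vanish from $\sigma$ on, such that $M_i(t):=\int_0^ta_i(u)\,du$ satisfies $\sum_iV_i\le\delta$, where*

$$V_i:=\phi_i\big(\mu_i(\sigma)+M_i(T)\big)-\mathbb E_\pi[O_i]+\sup_\tau\mathbb E_\pi[-M_i(\tau)].$$

*Proof.* Let $\mathcal B$ be the closed convex hull in $L^2(\pi\otimes dt)$ of the processes $1_{\{t<\tau\}}$, where $\tau$ ranges over stopping times. This set is weakly compact. Each $\beta\in\mathcal B$ is an almost everywhere limit of convex combinations of these processes. It therefore has a progressively measurable version with values in $[0,1]$, almost all of whose paths are non-increasing outside a null set of times.

For $Q_i\in\mathcal Q_i$ and $\beta_i\in\mathcal B$, put $W_i:=Z^{Q_i}/Z^\pi$ and

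$$\Phi(a;Q,\beta):=\sum_{i\in N}\Big(\mathbb E_{Q_i}[\mu_i(\sigma)]-\mathbb E_\pi[O_i]+\mathbb E_\pi\int_0^\sigma(W_i-\beta_i)\,a_i\,dt\Big).$$

We have $\mathbb E_\pi\int_0^\sigma W_ia_i\,dt=\mathbb E_{Q_i}[M_i(T)]$, and so $\sum_iV_i=\max_{Q,\beta}\Phi$. The function $\Phi$ is affine in $a$, and it is affine and weakly continuous in $(Z_T^{Q_i},\beta_i)_{i\in N}$. By the minimax theorem, it suffices to show that $\inf_a\Phi\le0$ for each fixed $(Q,\beta)$.

Suppose that $W_i-\beta_i$ and $W_j-\beta_j$ differ on a subset of $\{t<\sigma\}$ of positive measure. Taking $a_i=-a_j$ to be a large negative multiple of the sign of their difference shows that the infimum is $-\infty$. We may therefore assume that for all $i$ and $j$,

$$W_i-W_j=\beta_i-\beta_j\quad\text{almost everywhere on }\{t<\sigma\}.\tag{8}$$

By right continuity, $W_i-W_j$ then has variation at most 2 on $[0,\sigma)$. It thus has finite variation on $[0,\sigma]$.

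Roughness concerns ratios rather than differences, so we pass to auxiliary models. Define

$$H:=\frac{1_{[0,\sigma]}}{\sum_jW_{j-}},\qquad H_i:=HW_{i-}\in[0,1].$$

The process $H$ is predictable and locally bounded. By (Q3), there is a model $Q_i'\in\mathcal Q_i$ with

$$L^{Q_i'}=H_i\cdot L^{Q_i}+(1-H_i)\cdot L^\pi.$$

Write $W_i=\mathcal E(\Lambda_i)$. The product formula for stochastic exponentials gives $L^{Q_i}=L^\pi+\Lambda_i+[L^\pi,\Lambda_i]$. Hence

$$L^{Q_i'}=L^\pi+H_i\cdot\Lambda_i+[L^\pi,H_i\cdot\Lambda_i].$$

Since $H_i\cdot\Lambda_i=H\cdot W_i$, the same formula yields $Z^{Q_i'}=Z^\pi\,\mathcal E(H\cdot W_i)$.

Each process $H\cdot(W_i-W_j)$ has finite variation, and by Lemma 1 so does each ratio $Z^{Q_i'}/Z^{Q_j'}$. Roughness implies that the $Q_i'$ coincide, and so $H\cdot(W_i-W_j)=0$. As $H>0$ on $[0,\sigma]$, the $W_i$ agree on this interval. That is, the models $Q_i$ agree on $\mathcal F_\sigma$.

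Let $Q^*$ follow these models until $\sigma$ and follow $\pi$ afterwards. Then $Q^*\in\mathcal Q_N$ and $\mathbb E_{Q_i}[\mu_i(\sigma)]=\mathbb E_{Q^*}[O_i]$. By (4),

$$\Phi(0;Q,\beta)=\mathbb E_{Q^*}[\hat\kappa]-\mathbb E_\pi[\hat\kappa]\le0.\qquad\square$$

*Proof of Theorem 4, sufficiency.* For $J>1$, let $\sigma:=\inf\{t:Z_t^\pi<1/J\}\wedge T$. The paths of $Z^\pi$ are bounded away from zero, so $P(\sigma<T)\to0$ as $J\to\infty$. Take $M$ from Lemma 7, and define

$$e_i'(\tau):=\phi_i^\tau\big(\mu_i(\sigma)+M_i(T)\big)-M_i(\tau)-\mu_i(\tau\wedge\sigma).$$

This variable vanishes on $\{\tau\ge\sigma\}$, and $\mathbb E_\pi[e_i'(\tau)]\le V_i$ by (1). Applying this bound to the stopping time that equals $\tau$ on $\{e_i'(\tau)>0\}$ and $T$ elsewhere, we obtain $\mathbb E_\pi[e_i'(\tau)^+]\le V_i$. Since $Z_\tau^\pi\ge1/J$ on $\{\tau<\sigma\}$, it follows that

$$\mathbb E[e_i'(\tau)^+]\le JV_i.$$

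Let $\bar o$ bound all the $|O_i|$. The variables $O_i-\mu_i(\sigma)$ and $\mu_i(\tau\wedge\sigma)-\mu_i(\tau)$ vanish on $\{\sigma=T\}$. By subadditivity and the continuity of $M$,

$$e_i(\tau)\le e_i'(\tau)+2\bar o\,\phi_i^\tau(1_{\{\sigma<T\}})+2\bar o\,1_{\{\sigma<T\}}.$$

By (2) and (7), every deviation from the allocation (6) therefore satisfies

$$\mathbb E[g]\le\sum_i\mathbb E[e_i(\tau)^+]\le J\delta+4n\bar o\,\bar z\,P(\sigma<T)^{1/2}.$$

Choose first $J$ and then $\delta$ so that the right side is at most $\varepsilon/2$.

Finally, postpone each side payment to the next point of a deterministic grid that contains $T$. This leaves $M_i(T)$ unchanged, and it changes $M_i(\tau-)$ by at most $\|a_i\|_\infty$ times the mesh. A sufficiently fine grid gives an allocation in the strong sequential $\varepsilon$-core. The solution minimizes the attainable total risk by Lemma 5. □

### 4.3 Exact Stability

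If the players can settle their accounts continuously, the error can often be removed. Call a square-integrable martingale *neutral* if it starts at zero and is a martingale under every model of every player.

**Assumption 8.** One of the following holds.

(a) Every martingale is continuous.

(b) Every square-integrable martingale is the sum of a continuous martingale and a neutral one, and $\mathbb E[1/Z_T^Q]<\infty$ for all $Q\in\mathcal Q_N$.

Condition (a) holds for Brownian filtrations. Condition (b) holds on every filtration if the players are risk-neutral.

A *static core allocation* consists of a solution with cost $\kappa$ and bounded total payments $Y_i$ with sum $\kappa$, such that

$$\sum_{i\in U}\phi_i(Y_i)\le\sum_{i\in U}\phi_i(\xi_i(T))$$

for every deviation at time 0. It describes a stable agreement among players who can sign binding contracts.

**Theorem 9.** *Suppose Assumption 8 holds. For every static core allocation $Y$, there is an allocation $\chi$ in the strong sequential core, for the same solution, with $\phi_i(\chi_i(T))=\phi_i(Y_i)$ for all $i$. In particular, if some player's set of models is contained in every other player's, then every game has a non-empty strong sequential core.*

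*Proof.* Take $\pi$ and $\hat\kappa$ from (4). At time 0, the grand coalition can deviate to any bounded division of $\hat\kappa$. So Lemma 5 gives

$$\mathbb E_\pi[\hat\kappa]\le\mathbb E_\pi[\kappa]=\sum_i\mathbb E_\pi[Y_i]\le\sum_i\phi_i(Y_i)\le\mathbb E_\pi[\hat\kappa].$$

Equality holds throughout. Hence Lemma 6 applies to the given solution, and by (1) we have $\phi_i^\tau(Y_i)=\mathbb E_\pi[Y_i\mid\mathcal F_\tau]$ for all $\tau$.

The processes $\Psi_i(t):=\mathbb E_\pi[Y_i-O_i\mid\mathcal F_t]$ are bounded $\pi$-martingales that sum to zero. We claim that there are neutral martingales $R_i$ such that $\Psi_i-R_i$ is continuous. Under (a), both $Z^\pi$ and $Z^\pi\Psi_i$ are continuous, so we take $R_i=0$.

Under (b), the Cauchy–Schwarz and Burkholder inequalities give

$$\mathbb E\big[[\Psi_i]_T\big]\le\mathbb E_\pi\big[[\Psi_i]_T^2\big]^{1/2}\,\mathbb E[1/Z_T^\pi]^{1/2}<\infty.$$

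Consider the canonical decomposition of $\Psi_i$ under $P$. The jumps of its predictable part are conditional expectations of jumps of $\Psi_i$, so that part also has integrable quadratic variation. The martingale part is therefore square-integrable. Write it as a continuous martingale plus a neutral martingale $R_i$. Then $\Psi_i-R_i$ is a predictable $\pi$-martingale, and hence it is continuous. This proves the claim. Replacing $R_n$ by $-\sum_{i<n}R_i$, we may assume that the $R_i$ sum to zero.

Use $M_i:=\Psi_i-R_i$ in (6), so that $\chi_i(T)=Y_i-R_i(T)$. By neutrality,

$$\phi_i^\tau(\chi_i(T))=\mathbb E_\pi[Y_i\mid\mathcal F_\tau]-R_i(\tau)=\mu_i(\tau)+M_i(\tau).$$

Since $\mathcal F_0$ is trivial, either $\tau=0$ or $\tau>0$ almost surely. If $\tau=0$, the remaining risks are $\phi_i(Y_i)$, and no deviation gains. If $\tau>0$, continuity gives $e_i(\tau)=0$, and no deviation gains by (7).

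For the last statement, suppose $\mathcal Q_j=\mathcal Q_N$, and take the solution in (4). Set $Y_i:=\mathbb E_\pi[O_i]$ for $i\ne j$, and charge the rest of the cost to $j$. By (4), $\phi_i(Y_i)=\mathbb E_\pi[O_i]$ for every $i$. Thus $Y$ is a static core allocation, by (5) with $\tau=0$. □

## 5 Finite Variation and Empty Cores

The necessity of roughness is witnessed by games with the single decision date $T$ and no states. Given a random variable $X$ with $|X|\le1$, define the game $\mathcal G(X)$ as follows. Each player $i$ must perform one unit of a private task at cost $X_i$, where

$$X_1=-X,\qquad X_2=X,\qquad X_i=0\quad\text{for }i\ge3.$$

If $n\ge3$, player 1 also needs one unit of a service. He can buy it at price 2, or produce it for free with one unit of capacity. Players 2 and 3 each own one unit of capacity, which may be left idle.

These constraints have the form (3). Write $X_U:=\sum_{i\in U}X_i$. The least cost of coalition $U$ is $X_U$, plus 2 if it needs the service and has no capacity. Every solution has cost $\kappa\ge0$.

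**Example 10** (Competition prevents insurance). Let $n=3$, and let $X=\pm1$ be revealed only at $T$. Suppose the players have a common risk measure with $\phi(X)=\phi(-X)=a>0$. At $T$, players 2 and 3 compete to supply player 1. The deviations by $\{2\}$, $\{3\}$, $\{1,2\}$ and $\{1,3\}$ then force each final payment to equal $X_i$. Earlier payments are deterministic, so the total risk is $2a$.

On their own, however, players 1 and 2 can eliminate their risk, because the value of the service keeps either from reneging. Player 3 alone has no risk. So the weak sequential core is empty for every $a>0$.

We now make this argument precise and general. Let $\mathcal U$ consist of $\{1\}$, $\{2\}$ and $\{1,2\}$ if $n=2$. If $n\ge3$, let it consist of $\{1,2\}$, $\{1,3\}$ and the singletons $\{i\}$ with $i\ge2$. In both cases $|\mathcal U|=n+1$. Call an allocation for $\mathcal G(X)$ *$\varepsilon$-stable* if it is in the strong sequential $\varepsilon$-core when $n=2$, or in the weak sequential $\varepsilon$-core when $n\ge3$.

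**Lemma 11.** *An $\varepsilon$-stable allocation for $\mathcal G(X)$ satisfies, for every $U\in\mathcal U$ and every $\tau$,*

$$\mathbb E\Big[\Big(\sum_{i\in U}r_i(\tau)-\phi_{\min U}^\tau(X_U)\Big)^+\Big]\le4\varepsilon.$$

*Proof.* Let $b_i$ be player $i$'s risk at $\tau$ if he operates alone, and put $r_i':=\min\{r_i(\tau),b_i\}$. Deviations by single players are credible, so $\mathbb E[r_i(\tau)-r_i']\le\varepsilon$. This proves the claim for singletons.

For a pair $U$, consider the following payments at $T$. In $\{1,2\}$, player 1 pays $1$ and player 2 pays $-1$. In $\{1,3\}$, player 1 pays $X_1$ and player 3 pays nothing. In both cases the total risk at $\tau$ is $\phi_1^\tau(X_U)$.

Let $\gamma:=\sum_{i\in U}r_i'-\phi_1^\tau(X_U)$. On $\{\gamma>0\}$, add a transfer at $\tau$ that makes each member's risk equal to $r_i'-\gamma/2$. This transfer is bounded, because the $r_i'$ are bounded above and their sum is bounded below on this event. The resulting deviation gains at least $\gamma^+/2$.

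If $n\ge3$, the deviation is credible. Each member's risk at $\tau$ is at most $b_i$, and his payment at $T$ listed above never exceeds his stand-alone cost. So for every $n$ we have $\mathbb E[\gamma^+]\le2\varepsilon$. Adding the bounds for the two members proves the claim. □

When the players share a risk measure, these deviations also minimize the pair's total risk at every time from $\tau$ on. They then lie in the pair's own strong sequential core. In particular, they remain credible if the pair itself may renegotiate, as in Kranich et al. (2005).

On a general filtration there is a difficulty that Example 10 does not show. The benefit of sharing future risk can itself deter defection. We make this benefit negligible by concentrating the risk in a short interval of time.

*Proof of Theorem 4, necessity.* Suppose the risk measures are not rough. We find $X$ and $\varepsilon>0$ such that $\mathcal G(X)$ has no $\varepsilon$-stable allocation.

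*Step 1: Isolating a jump.* Take models $Q_i\in\mathcal Q_i$ whose likelihood ratios have finite variation, labeled so that $Q_1\ne Q_2$. Put $L_i:=L^{Q_i}$ and $D_i:=L_i-L_1$. By Lemma 1, the $D_i$ are local martingales of finite variation. Let $\Gamma(t)$ be the sum of their variations on $[0,t]$.

The jumps $\Delta L_i=\Delta Z^{Q_i}/Z_-^{Q_i}$ are locally bounded by (Q2). We can therefore stop all these processes so that $|L_i|\le K$ and $\Gamma\le K$ for some constant $K\ge1$, while $D_2$ remains non-zero.

A continuous martingale of finite variation is constant. So for some $\delta>0$, the time

$$\eta:=\inf\{t:|\Delta D_2(t)|\ge\delta\}\in(0,T]\cup\{\infty\}$$

is finite with positive probability. Stop the processes at $\eta$ as well.

Partition $(0,T]$ into $\ell$ left-open intervals of length $T/\ell$. For each such interval $I$, consider $\mathcal G(X)$ with

$$X:=1_{\{\eta\in I\}}\operatorname{sign}\Delta D_2(\eta).$$

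Suppose that each of these $\ell$ games has an $\varepsilon$-stable allocation. In the next two steps we fix $I$ and its allocation $\chi$.

*Step 2: Each player bears his own jump.* Define

$$v_i(t):=\mathbb E[\chi_i(T)\mid\mathcal F_t]-\chi_i(t-)-X_i1_{\{\eta\le t\}},\qquad w_I(t):=\max_i|v_i(t)|,$$

and

$$p_I(\tau):=\sum_{j=1}^2\phi_j^\tau\big(1_{\{\tau<\eta,\ \eta\in I\}}\big).$$

For $U\in\mathcal U$, we have $\phi_{\min U}^\tau(X_U)\le X_U1_{\{\eta\le\tau\}}+p_I(\tau)$. By (1) and Lemma 11,

$$\sum_{i\in U}v_i(\tau)\le p_I(\tau)+\zeta_U,\quad\text{where }\zeta_U\ge0\text{ and }\mathbb E[\zeta_U]\le4\varepsilon.$$

Also, $\sum_iv_i(t)=\mathbb E[\kappa\mid\mathcal F_t]\ge0$. For $n\ge3$, this implies

$$v_1\le(v_1+v_2)+(v_1+v_3)+\sum_{i\ge4}v_i.$$

So for every $n$, each $v_i(\tau)$ is at most $\sum_{U\in\mathcal U}(p_I(\tau)+\zeta_U)$. Since $v_i\ge-\sum_{j\ne i}v_j$, the variable $w_I(\tau)$ is at most $n-1$ times this sum. Hence

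$$\mathbb E[w_I(\tau);G]\le n^2\big(\mathbb E[p_I(\tau);G]+4\varepsilon\big)\quad\text{for every event }G.\tag{9}$$

*Step 3: Bearing the jump is inefficient.* Put $Z_i':=1+(1_I\cdot L_i)/(4K)$, so that $Z_i'\ge1/2$. We have $Z_i'=\mathcal E(H_i\cdot L_i)$, where $H_i:=1_I/(4KZ_{i-}')\in[0,1]$. By (Q1) and (Q3), $Z_i'$ is the density process of a model in $\mathcal Q_i$.

Apply Lemma 11 at time 0 to $\{1,2\}$ and to the singletons $\{i\}$ with $i\ge3$. Using also $\sum_i\chi_i(T)\ge0$, we obtain

$$\begin{aligned}
4n\varepsilon\ \ge\ \sum_i\phi_i(\chi_i(T))&\ge\sum_i\mathbb E\big[Z_i'(T)\chi_i(T)\big]\\
&\ge\sum_i\mathbb E\big[(Z_i'(T)-Z_1'(T))\chi_i(T)\big]\\
&=\frac1{4K}\sum_i\mathbb E\int_I\mathbb E[\chi_i(T)\mid\mathcal F_t]\,dD_i(t).
\end{aligned}$$

The last equality is optional projection, which applies because $D_i$ is adapted and has bounded variation.

The integrand equals $\chi_i(t-)+X_i1_{\{\eta\le t\}}+v_i(t)$. The first term contributes zero, because it is predictable, its supremum is integrable, and $D_i$ is a martingale of bounded variation. Since $D_1=0$ and the $D_i$ are stopped at $\eta$, the second terms contribute

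$$\mathbb E\big[|\Delta D_2(\eta)|;\eta\in I\big]\ge\delta P(\eta\in I)$$

in total. Therefore

$$\delta P(\eta\in I)\le16Kn\varepsilon+\mathbb E\int_Iw_I\,d\Gamma.\tag{10}$$

*Step 4: Summing over the intervals.* For $0<u\le K$, let $\tau_u:=\inf\{t:\Gamma(t)\ge u\}$, which may be infinite. A change of variables gives

$$\mathbb E\int_Iw_I\,d\Gamma=\int_0^K\mathbb E[w_I(\tau_u);\tau_u\in I]\,du.$$

Let $G_u:=\{\tau_u<\eta\le\tau_u+T/\ell\}$. On $\{\tau_u\in I\}$, the event $\{\tau_u<\eta,\ \eta\in I\}$ is contained in $G_u$. So by (2),

$$\sum_I\mathbb E[p_I(\tau_u\wedge T);\tau_u\in I]\le\sum_{j=1}^2\mathbb E\big[\phi_j^{\tau_u\wedge T}(1_{G_u})\big]\le2\bar z\,P(G_u)^{1/2}.$$

Sum (10) over $I$, and apply (9) with $\tau=\tau_u\wedge T$ and $G=\{\tau_u\in I\}$. This yields

$$\delta P(\eta\le T)\le\ell K(16n+4n^2)\,\varepsilon+2n^2\bar z\int_0^KP(G_u)^{1/2}\,du.$$

The left side is positive and does not depend on $\ell$ or $\varepsilon$. For each $u$, the events $G_u$ decrease to the empty set as $\ell\to\infty$, so the integral tends to zero by dominated convergence. Choosing first $\ell$ large and then $\varepsilon$ small gives a contradiction. For this choice, one of the $\ell$ games has no $\varepsilon$-stable allocation. □

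## 6 Applications

### 6.1 Scenario Trees and Newsvendor Games

**Corollary 12.** *On a scenario tree with risk measures that satisfy (Q1)–(Q3), every game has a non-empty strong sequential core if and only if all players are risk-neutral. If $n\ge3$, the same holds for the weak sequential core.*

*Proof.* Every likelihood ratio on a tree has finite variation, so roughness means that $\mathcal Q_i=\{P\}$ for all $i$. Apply Theorems 4 and 9. □

On a tree, the proof in Section 5 uses only deviations and payments at the nodes. The corollary therefore also holds in the discrete-time model, where it is a converse to the theorem of Xu and Veinott (2013).

The next example shows how gradual information changes the outcome of a game without changing its operations.

**Example 13** (Newsvendor game with evolving forecasts). Two retailers can order at unit cost 1 at time 0. At time $T$, shortages cost $b>1$ per unit, and leftovers are worth $v\in(0,1)$ per unit. Player 2 has one unit of demand on an event $G$ with $P(G)=1/2$, and player 1 has one unit on its complement. When $G$ is revealed all at once, the strong sequential core can be empty under arbitrarily slight risk aversion (Toriello and Uhan 2017, Example 15).

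Suppose instead that the forecast $q_t:=P(G\mid\mathcal F_t)$ is continuous. The players order one unit, which player 1 holds. Player 2's cumulative payment is

$$\chi_2(t)=\tfrac12-vq_t\quad\text{for }t<T,\qquad\chi_2(T)=\tfrac12,$$

and player 1 pays the rest. Thus player 2 pays as his demand becomes less likely, is refunded as it becomes more likely, and buys the unit at price $v$ if he needs it. Each player pays exactly $1/2$ in total.

For $\tau>0$, the remaining risks are $r_2(\tau)=vq_\tau$ and $r_1(\tau)=-vq_\tau$. By (1), the stand-alone risks are at least $bq_\tau$ and $-vq_\tau$, and the pair's total risk is at least zero. At time 0, each stand-alone risk is at least $\min\{b/2,\,1-v/2\}\ge1/2$, and the pair's cost is at least 1. So the allocation is in the strong sequential core for all risk measures that satisfy (Q1)–(Q3).

### 6.2 Lévy Information

Suppose the filtration is generated by a $d$-dimensional Lévy martingale $S$ with bounded jumps, which might record deviations of sales from their forecasts. Let $\Sigma$ be its Gaussian covariance and $\nu$ its Lévy measure. We assume that

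$$\bar\Sigma:=\Sigma+\int xx^\top\nu(dx)$$

is non-singular. Player $i$ has a compact convex set $\Theta_i\ni0$, with $|\theta^\top x|\le1/2$ for $\theta\in\Theta_i$ and $x$ in the support of $\nu$. His models have densities $\mathcal E(\theta\cdot S)$, where $\theta$ is predictable with values in $\Theta_i$. Under such a model, $S$ has drift $\bar\Sigma\theta$.

Conditions (Q1) and (Q3) are immediate. Since the integrands and jumps are bounded as above, the densities are locally bounded, and they and their reciprocals are bounded in $L^2$. For closedness, suppose that a sequence of terminal densities converges in $L^2$. By the Itô isometry, the integrands $Z_-\theta$ converge in $L^2(P\otimes dt)$. The limiting martingale $Z$ therefore has an integrand in $Z_-\Theta_i$, so it is again of the required form. This verifies (Q2).

The directions in which $S$ has finite variation form the subspace

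$$\mathcal V:=\Big\{v\in\mathbb R^d:\Sigma v=0,\ \int|v^\top x|\,\nu(dx)<\infty\Big\}.$$

**Proposition 14.** *These risk measures are rough if and only if any vectors $\theta_i\in\Theta_i$, $i\in N$, whose pairwise differences lie in $\mathcal V$ are all equal.*

*Proof.* We claim that for bounded predictable $H$, the integral $H\cdot S$ has finite variation exactly when $H\in\mathcal V$ almost everywhere. If $H\in\mathcal V$, this follows by expanding $H$ in a basis of $\mathcal V$.

Conversely, suppose $H\cdot S$ has finite variation. Its continuous martingale part vanishes, so $\Sigma H=0$ almost everywhere. The process $\sum|H^\top\Delta S|$ is finite and has bounded jumps, so its compensator $\iint|H^\top x|\,\nu(dx)\,dt$ is finite. This proves the claim.

The proposition now follows from Lemma 1, since distinct constant vectors $\theta$ define distinct models. □

**Example 15** (Small sales and bulk orders). Let $S$ consist of a Brownian motion, representing small sales, and a compensated Poisson process, representing bulk orders. Then $\mathcal V=\{0\}\times\mathbb R$.

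If all players have $\Theta=[-\frac12,\frac12]^2$, their risk measures are not rough. If instead a single unknown trend drives both components, so that $\Theta=\{(a,a):|a|\le\frac12\}$, they are rough. In the second case the players are still averse to the risk of bulk orders. They can offset it through payments that follow small sales.

**Corollary 16.** *Let $d=1$ and $n\ge3$, and suppose all players have $\Theta=[-\bar\theta,\bar\theta]$ with $\bar\theta>0$.*

(a) *If $\Sigma>0$, every game has a non-empty strong sequential core.*

(b) *If $\Sigma=0$ and $\int|x|\,\nu(dx)=\infty$, every game has a non-empty strong sequential $\varepsilon$-core for every $\varepsilon>0$, but some game has an empty strong sequential core.*

(c) *If $\Sigma=0$ and $\int|x|\,\nu(dx)<\infty$, some game has an empty weak sequential $\varepsilon$-core for some $\varepsilon>0$.*

*Proof.* Part (c) and the first claim of (b) follow from Theorem 4 and Proposition 14.

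For (a), let $\Psi$ be a square-integrable martingale with Kunita–Watanabe projection $H\cdot S$, and let $S^c$ be the Brownian part of $S$. Then

$$R:=\Psi-\Psi(0)-(H\bar\Sigma/\Sigma)\cdot S^c$$

satisfies $\langle R,S\rangle=0$. Hence $RZ^Q$ is a martingale for each of the players' models $Q$, and $R$ is neutral. So Assumption 8(b) holds, and Theorem 9 applies.

It remains to find a game with an empty strong sequential core when $\Sigma=0$. Since there is more than one model, some bounded $X$ has $\phi(X)+\phi(-X)>0$. Let $\pi$ attain $\phi(X)$, and put $\mu(t):=\mathbb E_\pi[X\mid\mathcal F_t]$, so that $\phi^\tau(X)=\mu(\tau)$. Consider the game that has only private tasks at $T$, with costs

$$X_1=-X,\qquad X_2=X_3=X,\qquad X_i=0\quad\text{for }i\ge4.$$

Suppose $\chi$ is in its strong sequential core. The argument of Lemma 11 with $\varepsilon=0$, where credibility is now unnecessary, shows that at every $\tau$,

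$$r_1+r_j\le0\ \text{ and }\ r_j\le\mu\quad\text{for }j=2,3,\qquad r_i\le0\quad\text{for }i\ge4.$$

On the other hand, $r_i(\tau)\ge\mathbb E_\pi[\chi_i(T)\mid\mathcal F_\tau]-\chi_i(\tau-)$, and these lower bounds sum to $\mu(\tau)$. Summing the upper bounds over the partitions $\{1,2\},\{3\},\{4\},\dots$ and $\{1,3\},\{2\},\{4\},\dots$ shows that all these inequalities are tight. In particular, $r_1(\tau)=-\mu(\tau)$ and

$$\chi_1(\tau-)=\mathbb E_\pi[\chi_1(T)+X\mid\mathcal F_\tau]\quad\text{for every }\tau.$$

By the optional section theorem, the $\pi$-martingale on the right is left-continuous, and hence continuous. It starts at zero. In the filtration of a pure jump Lévy process, every continuous local $P$-martingale is constant (Jacod and Shiryaev 2003, Section III.4). So this $\pi$-martingale has finite variation, and it must vanish.

Thus $\chi_1(T)=-X$, and $\phi(-X)=r_1(0)=-\phi(X)$. This contradicts the choice of $X$. □

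For example, if $\Sigma=0$ and $\nu(dx)=|x|^{-1-\alpha}dx$ on $[-1,1]$, then case (b) holds for $1\le\alpha<2$ and case (c) holds for $0<\alpha<1$.

## 7 Conclusions

Within the class of risk measures considered here, approximate stability can be guaranteed in every dynamic linear programming game exactly when the players' models cannot disagree with likelihood ratios of finite variation. Scenario trees are the least favorable case, because every likelihood ratio on a tree has finite variation. With three or more players, requiring defections to be credible does not restore the guarantee. Continuous information together with frequent settlement does restore it, whatever the degree of risk aversion.

Several questions remain. Lemma 7 gives no bound on the size or number of payments needed for a given $\varepsilon$, and such bounds would matter to firms with limited liquidity. Our models are mutually equivalent, which excludes risk measures that may assign zero probability to a scenario, such as the worst-case measure. Finally, Corollary 16 shows that exact stability requires more than roughness. It would be interesting to characterize exact stability on general filtrations.
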